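# Dynamic Mediation Analysis without Stationarity: A Sharp Edge Strength Threshold for Root-nT Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic mediation analysis measures how much of a treatment effect passes through each of several interacting mediators, using $n$ subjects followed for $T$ stages. Luo et al. (2023) proved asymptotic normality for this individual mediation effect at rate $\sqrt n$ when $T$ is fixed, and at rate $\sqrt{nT}$ when the process is stationary. Both results assume consistent recovery of the graph among the mediators. In this article, we obtain the rate $\sqrt{nT}$ for stable processes whose coefficients, graphs and causal orderings change arbitrarily at every stage. The nonzero edge weights need only exceed a constant multiple of $(\log n/n)^{1/4}+(\log T/n)^{1/2}$. Up to the constant, this condition is also necessary for a mean squared error of order $1/(nT)$. It can hold even when every graph learner errs at $T^{1-o(1)}$ stages. With no condition on the edge strength, we show that the minimax rate over long horizons is $(n\log T)^{-1/2}$.

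## 1. Introduction

Mediation analysis asks through which intermediate variables a treatment acts on an outcome. In mobile health trials, the treatment, the mediators and the outcome are recorded repeatedly. The mediators influence one another, their effects carry over, and these relations change as the trial proceeds.

Two bodies of work bear on this problem. The first concerns mediators observed over time. Recent proposals use a Markov decision process (Ge et al., 2023), latent factors (Zhang et al., 2024), a basis expansion of a time-varying graph (Wang and Song, 2025), or a given ordering of the mediators (Ou et al., 2026). The second concerns a single unknown directed acyclic graph (DAG). Chakrabortty et al. (2018) infer individual mediation effects from an estimated graph. Equal error variances identify the graph (Peters and Bühlmann, 2014), and Gao et al. (2022) study the sample size needed to recover it. Strieder and Drton (2023) and Zhao (2026) study confidence sets that account for uncertainty about the graph.

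The closest work is Luo et al. (2023), which joins the two. Their Theorem 3 gives a $\sqrt n$ limit for a fixed horizon with time-varying parameters. Their Theorem 4 gives a $\sqrt{nT}$ limit for a stationary process with time-invariant parameters. In this article, we ask when the rate of the second theorem is available in the model of the first, with $T$ growing and no smoothness over time.

There are two obstacles. First, the number of parameters is proportional to $T$, and estimation errors are multiplied along the carryover paths. Second, averaging over time reduces variance but not bias. The bias at a typical stage must be $o\{(nT)^{-1/2}\}$, although only $n$ observations are informative about that stage's graph.

We establish three results. Write $\lambda$ for the smallest absolute nonzero edge weight, and let

$$\lambda^*=\Big(\frac{\log n}{n}\Big)^{1/4}+\Big(\frac{\log T}{n}\Big)^{1/2}.$$

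First, when $\lambda$ exceeds a constant multiple of $\lambda^*$, we construct a $\sqrt{nT}$-consistent estimator of the time-averaged effect, with a normal approximation that is uniform in $T$ (Theorem 1). The horizon can be exponential in $n$. Second, below a smaller multiple of $\lambda^*$, no estimator attains this rate in mean square (Theorem 2). Recovering all the graphs requires $\lambda\gtrsim(\log T/n)^{1/4}$, which is strictly stronger when $\log n\ll\log T\ll n$. Finally, we determine the minimax rate over long horizons when edges can be arbitrarily weak (Theorem 3). The key construction is an estimator of whether an adjustment set is valid, whose bias can be far smaller than the error probability of any test.

Several of our tools are borrowed. The fictitious estimator in the proofs follows Xie et al. (2019) and Yin and Wang (2020). Polynomial approximation and moment matching follow Lepski et al. (1999) and Cai and Low (2011). Cross-fitting, estimating a reciprocal by a geometric series, and reducing errors by majority (von Neumann, 1956) are standard.

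Section 2 gives the model. Section 3 gives the estimators and the theorems, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2. Model and Definition

We adopt the finite-horizon model and the target of Luo et al. (2023).

### 2.1. Markov mediation process

We observe $n\ge2$ i.i.d. trajectories. Each consists of baseline values $(M_0,R_0)$ and, for $t=1,\dots,T$, a treatment $A_t\in\mathbb R$, mediators $M_t\in\mathbb R^d$ and an outcome $R_t\in\mathbb R$. The treatment is independent of the past, $d\geq 2$ is fixed, and

$$
\begin{aligned}
M_t&=\alpha_{1t}+\delta_{1t}A_t+\Gamma_{1t}M_{t-1}+\zeta_{1t}R_{t-1}+\xi_t,\qquad \xi_t=W_t^\top\xi_t+\epsilon_{wt},\\
R_t&=\alpha_{2t}+\delta_{2t}A_t+\gamma_{2t}^\top M_{t-1}+\zeta_{2t}R_{t-1}+\kappa_t^\top M_t+\epsilon_{rt}.
\end{aligned}\tag{1}
$$

The support of $W_t$ is an unknown DAG $\mathcal G_t$. The graphs at different stages need not share a causal ordering.

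Stack $Y_t=(M_t;R_t)$, $Z_t=(1;A_t;Y_{t-1})$ and $X_t=(Z_t;M_t)$. Then (1) has the reduced form

$$Y_t=B_tZ_t+\omega_t,\qquad \omega_t=(\xi_t;\ \kappa_t^\top\xi_t+\epsilon_{rt}).$$

Let $F_t$ be the block of $B_t$ that multiplies $Y_{t-1}$. We write $e_k$ for the $k$th unit vector, $|\cdot|$ for the Euclidean or operator norm, and $\|\cdot\|_r$ for the $L^r$ norm.

### 2.2. Individual mediation effect

Fix a mediator $j$.

**Definition 1** (Individual mediation effect; Luo et al., 2023).

$$\eta=\eta_j^{(T)}=\sum_{t=1}^T\frac{\partial}{\partial a}\Big\{\mathbb E[R_t\mid do(A_s=a,\ s\le t)]-\mathbb E[R_t\mid do(A_s=a,M_{sj}=m,\ s\le t)]\Big\}.$$

Our target is the average $\eta/T$. Define

$$v_t=(I-W_t^\top)^{-1}e_j,\qquad u_t=(v_t;\ \kappa_t^\top v_t),\qquad P_t=I-u_te_j^\top, \tag{2}$$

and write $x^+=(0;1;x)$ for $x\in\mathbb R^{d+1}$. The next statement is a state-space counterpart of Theorem 1 of Luo et al. (2023).

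**Proposition 1** (Recursive representation). *With $x_0=y_0=0$,*

$$x_t=B_tx_{t-1}^+,\qquad y_t=P_tB_ty_{t-1}^+,\qquad \eta=\sum_{t=1}^Te_{d+1}^\top(x_t-y_t). \tag{3}$$

Both $B_t$ and $\kappa_t$ are ordinary regression coefficients, so the graph enters only through $v_t$.

## 3. Evaluation of Individual Mediation Effect

We explain the idea with two mediators, construct the estimators for general $d$, and then state their properties.

### 3.1. An illustrative example

Take $d=2$, $j=1$, unit error variances and one edge of weight $w$. Let $\Sigma=\mathrm{Cov}(\xi_t)$. The effect of mediator 1 on mediator 2 is $w$ if the edge is $1\to2$, and zero otherwise. Both directions give $\Sigma_{12}=w$, while $\Sigma_{11}-1$ equals $0$ or $w^2$. The Kullback–Leibler divergence between the directions is $w^4/2$ per subject. Any choice of direction therefore errs with probability at least $e^{-nw^4/2}/4$ under one of them.

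Under either direction, however, the effect equals

$$\Sigma_{12}\Big(1-\frac{\Sigma_{11}-1}{\Sigma_{12}^2}\Big).$$

This expression is linear in $\Sigma_{11}-1$, the quantity that is hard to distinguish from zero. The only obstacle to unbiased estimation is the division by $\Sigma_{12}$. Distinguishing $\Sigma_{12}$ from zero is easier, with error exponent $nw^2$. Our construction accordingly has bias $e^{-cnw^2}$.

### 3.2. Intermediate quantities

Fix a stage and drop $t$. Call $S\subset\{1,\dots,d\}\setminus\{j\}$ *valid* if no edge enters $S$ from outside $S$, and no edge enters $S\cup\{j\}$ from outside $S\cup\{j\}$. Let $I_S$ be the indicator of validity. List the $2^{d-1}$ candidates as $S_1,S_2,\dots$ by nonincreasing size. The set $S^*$ of nondescendants of $j$, excluding $j$, is valid and contains every valid set. Hence it is the first valid set in the list.

Let $v_S$ be the coefficient vector of $\xi_j$ in the population regression of $\xi$ on $\xi_{S\cup\{j\}}$. Define the *gap* $g_S$ and the polynomial $f_S$ by

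$$g_S=\frac{\det\Sigma_S\,\det\Sigma_{S\cup\{j\}}}{(\det\Sigma)^{(2|S|+1)/d}}-1,\qquad f_S(W)=\det\Omega_{S^c}\,\det\Omega_{(S\cup\{j\})^c}-1. \tag{4}$$

Here $\Omega=(I-W)(I-W)^\top$, subscripts denote principal submatrices, and empty determinants equal one.

For each of the $q=d!$ orderings $\pi$, let $W_\pi$ collect the population coefficients from regressing every coordinate of $\xi$ on its predecessors. Put $g_{S,\pi}=f_S(W_\pi)$. Lemma 1 in the Appendix shows that $g_S=0$ exactly when $S$ is valid, in which case $v_S=v$. It also shows that $g_S=g_{S,\pi}$ for every causal ordering $\pi$. Therefore

$$I_S=\prod_{\pi:\,g_{S,\pi}>0}\big(1-g_S/g_{S,\pi}\big), \tag{5}$$

which extends the formula of Section 3.1.

To obtain Gaussian data, let $\nu$ be the largest even integer not exceeding $n-d-3$. Let $O_t$ be an $n\times\nu$ matrix, determined by the design matrix of the $Z_{it}$, whose columns are orthonormal and orthogonal to that design. Multiplying the $n\times d$ matrix of mediators by $O_t^\top$ gives $\nu$ i.i.d. $N(0,\Sigma)$ rows, which we call the *contrasts*. Lemma 1 provides unbiased estimators $\hat g_S$, $\hat g_{S,\pi}$, $\hat W_\pi$ and $\hat v_S$ from any block of at least $N_0=N_0(d)$ contrasts.

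We also use the *polar form* $\Psi^{[N]}$ of a polynomial $\Psi$ of degree at most $N$. This is the unique symmetric function of $N$ arguments that is affine in each argument and equals $\Psi$ on the diagonal. For every $\theta$,

$$\Psi^{[N]}(\theta+\delta_1,\dots,\theta+\delta_N)=\sum_{i=0}^N\frac{1}{i!\binom Ni}\sum_{l_1<\dots<l_i}\nabla^i\Psi(\theta)[\delta_{l_1},\dots,\delta_{l_i}]. \tag{6}$$

At independent unbiased estimators of $\theta$, it is unbiased for $\Psi(\theta)$.

### 3.3. Individual mediation effect with a minimum edge strength

Let $\lambda_0=C_1\lambda^*$ and $\ell=c_0\lambda_0$, where $C_1$ is a large constant and $c_0$ comes from Lemma 1. For a small constant $\varepsilon$, put

$$m=\lceil\ell^{-2}\rceil,\qquad N_1=\lceil\varepsilon^{-2}\ell^{-2}\rceil,\qquad N_2=\lceil\varepsilon^{-2}\ell^{-4}\rceil.$$

We estimate $I_S$ in three steps. Every copy of an estimator uses a fresh block of contrasts, of size $N_1$ for $\hat g_{S,\pi}$ and of size $N_2$ for $\hat g_S$.

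*Step 1 (Reciprocals).* For each $\pi$, take copies $\hat g_i,\hat g_i',\hat g_i''$ of $\hat g_{S,\pi}$, for $i\le m$. Let $E_\pi$ indicate that at least half of the $\hat g_i''$ exceed $3\ell^2/4$. Set

$$H_i=\frac1{\max(\hat g_i',\ell^2/4)},\qquad U_i=1-\hat g_iH_i,\qquad \hat J_\pi=E_\pi\sum_{i=1}^mH_i\prod_{i'<i}U_{i'}.$$

*Step 2 (Product).* Take $q+1$ copies $\hat g^{(0)},\hat g^{(\pi)}$ of $\hat g_S$, and let $E_0=1\{\hat g^{(0)}\le\ell^2/2\}$. Let $p_0$ be the value of $\mathbb P(E_0=1)$ when $g_S=0$. This is a known number by Lemma 1. In analogy with (5), set

$$\hat I^0=\frac{E_0}{p_0}\prod_\pi\big(1-\hat g^{(\pi)}\hat J_\pi\big).$$

*Step 3 (Majority).* Take the largest odd number $r$ of copies of $\hat I^0$ that the available contrasts allow, and set

$$\hat I_S=\sum_{D\subset\{1,\dots,r\}:\,|D|>r/2}\ \prod_{i\in D}\hat I^0_i\prod_{i\notin D}(1-\hat I^0_i).$$

To estimate $v_t$, split the contrasts into two halves. Within each half, compute the $\hat I_{S_l}$ from disjoint blocks of size $\lfloor\nu/2^d\rfloor$, and form $\hat h_l=\hat I_{S_l}\prod_{l'<l}(1-\hat I_{S_{l'}})$. Also compute each $\hat v_{S_l}$ from the whole half. With superscripts denoting the halves, put

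$$\hat v_t=\frac12\sum_l\big(\hat h_l^{(1)}\hat v_{S_l}^{(2)}+\hat h_l^{(2)}\hat v_{S_l}^{(1)}\big). \tag{7}$$

Obtain $\hat B_t$ by least squares of $Y_t$ on $Z_t$, and $\hat\kappa_t$ by least squares of $R_t$ on $X_t$. Insert $(\hat B_t,\hat\kappa_t,\hat v_t)$ into (2) and (3). Truncate the result to $[-K'T,K'T]$, where $K'/2$ is a constant bounding $|\eta|/T$ under the assumptions below. This defines $\hat\eta$. We set it to zero if any design is singular.

### 3.4. Individual mediation effect without a minimum edge strength

When edges can be arbitrarily weak, we replace the reciprocals in (5) by a polynomial. Let $\theta$ collect all $g_S$, all $v_S$ and the free entries of all $W_\pi$. Let $D_0$ be a constant bounding every $f_S(W_\pi)$ when the coordinates of $\theta$ are perturbed by at most one.

Let $k$ be the largest odd integer not exceeding $c_2\sqrt{n\log T}$, for a small constant $c_2$. With $\mathcal T_k$ the Chebyshev polynomial, define polynomials $\chi$ and $J$ by

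$$\chi(D_0x^2)=\{\mathcal T_k(x)/(kx)\}^{2q},\qquad J(z)=\{1-\chi(z)\}/z,$$

and set

$$G_l=\prod_\pi\big\{1-g_{S_l}J(f_{S_l}(W_\pi))\big\},\qquad \Psi(\theta)=\sum_l v_{S_l}G_l\prod_{l'<l}(1-G_{l'}).$$

Let $V^1_t$ be $\Psi^{[N]}$ evaluated at the estimators of $\theta$ from $N=\lfloor\nu/N_0\rfloor$ disjoint blocks.

The estimator $V_t^1$ has a small bias but may have a large variance, so we avoid multiplying many copies of it along a path. Let $V_t^0=\hat v_{\hat S}$, where $\hat S$ minimizes $\hat g_S$, both computed from all the contrasts. Insert $\hat B_t$, $\hat\kappa_t$ and

$$\hat v_t(s)=V_t^0+s(V_t^1-V_t^0)$$

into (2) and (3). The result is a polynomial in $s$. Let $\check\eta$ be the sum of its coefficients of degree at most three, with the same conventions on truncation and singular designs as before.

### 3.5. Asymptotic theory

Fix $\rho\in(0,1)$ and a constant $K$ that is sufficiently large in terms of $d$. Unless stated otherwise, all constants depend only on $(d,K,\rho)$. The following conditions are required at every stage.

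**Assumption 1** (Invertibility and boundedness). The smallest eigenvalue of $\mathbb EX_tX_t^\top$ is at least $1/K$, and $\mathbb E|X_t|^4\le K$. All coefficients in (1) are at most $K$ in absolute value.

**Assumption 2** (Errors). The errors $\epsilon_{wt}$ and $\epsilon_{rt}$ are independent of each other, and jointly independent of $A_t$ and the past. Moreover, $\epsilon_{wt}\sim N(0,\sigma_t^2I)$ with unknown $\sigma_t^2\in[1/K,K]$, $\mathbb E\epsilon_{rt}=0$, and $\mathbb E\epsilon_{rt}^4\le K$.

**Assumption 3** (Stability). For $s<t$, both $|F_t\cdots F_{s+1}|$ and $|P_tF_t\cdots P_{s+1}F_{s+1}|$ are at most $K\rho^{t-s}$.

We comment on these conditions. Assumptions 1 and 2 are uniform versions of the conditions used by Luo et al. (2023), including their Gaussian equal-variance errors. Assumption 3 says that carryover effects fade, with and without the intervention on mediator $j$. For a fixed distribution with fixed $T$, it holds once $K$ is large.

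For growing $T$, some condition on the intervened system is needed even under stationarity; see also Cinquini et al. (2024). For example, let mediator $j$ have $\Gamma_1=\zeta_1=-2$, $\gamma_2=\zeta_2=2$ and $\delta_2=1$, with all other coefficients zero. Then $F^2=0$, so there is a stationary, finitely dependent solution. Yet the last coordinate of $y_t$ is $2^t-1$, and $\eta/T\to-\infty$.

Let $\mathcal P(\lambda)$ be the class of models that satisfy Assumptions 1 to 3 and in which every nonzero entry of every $W_t$ is at least $\lambda$ in absolute value. Define the minimax risk, over all estimators $\hat\vartheta$, by

$$\mathcal R_{n,T}(\lambda)=\inf_{\hat\vartheta}\sup_{\mathcal P(\lambda)}\mathbb E(\hat\vartheta-\eta/T)^2.$$

**Theorem 1** (Asymptotic distribution without stationarity). *There is a constant $C_1$ such that, whenever $C_1\lambda^*\le\lambda\le1$, every model in $\mathcal P(\lambda)$ satisfies*

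$$\mathbb E(\hat\eta/T-\eta/T)^2\le \frac{C}{nT}.$$

*The variance $s_T^2$ given in (13) is bounded by $C$. If $s_T\ge s_0>0$, then*

$$\sup_z\Big|\mathbb P\big\{\sqrt{nT}\,(\hat\eta/T-\eta/T)\le zs_T\big\}-\Phi(z)\Big|\le C'n^{-1/3},$$

*where $\Phi$ is the standard normal distribution function and $C'$ depends only on $(d,K,\rho,s_0)$.*

**Theorem 2** (Lower bounds).

*(i) There is a constant $c_1>0$ such that $nT\,\mathcal R_{n,T}(\lambda)\to\infty$ along every sequence with $nT\to\infty$ and $\lambda\le c_1\min(\lambda^*,1)$.*

*(ii) Let $0<\lambda\le1$. For any graph estimators $\hat{\mathcal G}_1,\dots,\hat{\mathcal G}_T$,*

$$\sup_{\mathcal P(\lambda)}\mathbb E\,\#\{t:\hat{\mathcal G}_t\ne\mathcal G_t\}\ge \tfrac14Te^{-n\lambda^4/2},\qquad \inf_{\mathcal P(\lambda)}\mathbb P(\hat{\mathcal G}_t=\mathcal G_t\text{ for all }t)\le\exp\big(-\tfrac14Te^{-n\lambda^4/2}\big).$$

**Theorem 3** (Minimax rate without a minimum edge strength). *There is a constant $C_2$ such that, whenever $n^{C_2}\le T\le e^{n/C_2}$,*

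$$\frac{c}{n\log T}\le\mathcal R_{n,T}(0)\le\sup_{\mathcal P(0)}\mathbb E(\check\eta/T-\eta/T)^2\le\frac{C}{n\log T}.$$

Four consequences are worth noting. First, for fixed $T$ and $\lambda$, Theorem 1 gives the conclusion of Theorem 3 of Luo et al. (2023) for our estimator. It gives the rate of their stationary Theorem 4 for all $T\le e^{c\lambda^2n}$, once $n$ is large. The proof shows that $s_T^2$ is also the asymptotic variance of the oracle version of $\hat\eta$ that is given every $S_t^*$.

Second, Theorem 1 yields confidence intervals without a variance estimator. Following Ibragimov and Müller (2010), split the subjects into a fixed number $L\geq 2$ of equal groups, each satisfying the conditions of the theorem. The group estimators are independent and asymptotically normal with a common center and variance. Their Student interval with $L-1$ degrees of freedom thus has asymptotically exact coverage.

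Third, valid inference does not require recovering all the graphs. If $\log n\ll\log T\ll n$ and $\lambda=C_1\lambda^*$, then $n\lambda^4=o(\log T)$. Theorem 1 applies, although by Theorem 2(ii) every learner errs at $T^{1-o(1)}$ stages in worst-case expectation.

Finally, $\mathcal P(0)$ allows edges of weight $n^{-1/3}$. The direction of such an edge changes its stage's effect by $n^{-1/3}$, and can asymptotically be guessed no better than by a coin toss. Theorem 3 nevertheless gives the average effect with error $o(n^{-1/2})$.

## 4. Conclusion and Discussion

Root-$nT$ inference for the individual mediation effect requires neither stationarity nor recovery of all the graphs. The edge strength needed for this rate in mean square is $\lambda^*$, up to constants.

The results have some limits. The estimators use the class constants $(K,\rho)$ and enumerate $d!$ orderings. They are built to establish the rates, and we have not studied them numerically. Theorem 1 requires $n\gtrsim\log T$, whereas the stationary theorem of Luo et al. (2023) allows bounded $n$. Theorem 2(i) shows that, for a small fixed $\lambda$, this requirement is unavoidable when the graphs change freely. The minimax rate over $\mathcal P(0)$ outside the range of Theorem 3 is not determined here.

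## Appendix

### A.1. Proof of Proposition 1

Under $do(A_s=a,\ s\le t)$, we have $\mathbb EY_t=B_t(1;a;\mathbb EY_{t-1})$. Differentiating in $a$ gives the recursion for $x_t$.

Setting $M_{tj}=m$ amounts to shifting the $j$th coordinate of $\epsilon_{wt}$ by whatever amount makes $M_{tj}=m$. A unit shift moves $Y_t$ by $u_t$, and $e_j^\top u_t=1$. The intervened system therefore satisfies $Y_t=P_t(B_tZ_t+\omega_t)+u_tm$. Taking expectations and differentiating gives the recursion for $y_t$. ∎

### A.2. Auxiliary lemmas

**Lemma 1.** *At each stage of a model in $\mathcal P(\lambda)$, the following hold.*

*(a) All $g_S$ and $g_{S,\pi}$ lie in $[0,C]$, and $g_S=g_{S,\pi}$ for every causal ordering $\pi$. The polynomial $f_S$ is nonnegative on acyclic matrices. If $S$ is valid, then $g_S=0$. Otherwise $g_S>0$ and $g_S\ge c_0^2\lambda^2$, for a constant $c_0\in(0,1]$.*

*(b) $|v_S-v|\le C\sqrt{g_S}$.*

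*(c) From $N\ge N_0$ contrasts there are unbiased estimators $\hat g_S,\hat W_\pi,\hat v_S$ with $L^{2q}$ errors at most $CN^{-1/2}$. The law of $\hat g_S$ depends on the model only through $g_S$. There is also an unbiased $\hat g_{S,\pi}$ with*

$$\|\hat g_{S,\pi}-g_{S,\pi}\|_4\le C\big(\sqrt{g_{S,\pi}/N}+1/N\big).$$

*Proof.* (a) We have $\Sigma^{-1}=\Omega/\sigma^2$ and $\det\Omega=1$. The eigenvalues of $\Sigma$ lie in $[c,C]$, so all the quantities above are bounded. Jacobi's identity gives $\det\Omega_{U^c}=\det\Sigma_U/\sigma^{2|U|}$ for every $U$. Since $\det\Sigma=\sigma^{2d}$, it follows that $g_S=f_S(W)$. A causal ordering has $W_\pi=W$.

For any acyclic $W$ and any $U$, put $D_U=(I-W_{U,U})^{-1}W_{U,U^c}$. Then

$$\Omega_U=(I-W_{U,U})(I+D_UD_U^\top)(I-W_{U,U})^\top.$$

Hence $\det\Omega_U=\det(I+D_UD_U^\top)\ge1+\mathrm{tr}(D_UD_U^\top)$. Apply this to $U=S^c$ and $U=(S\cup\{j\})^c$. It shows that $f_S\ge0$, with equality for valid $S$. For bounded $W$, it also gives $f_S(W)\ge c|W-W^0|^2$, where $W^0$ is $W$ with the edges violating validity removed. This proves (a).

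(b) If $S$ is valid, the residual of $\xi_j$ on $\xi_S$ is $\epsilon_j=e_j^\top\epsilon_w$. Thus $v_S=\mathrm{Cov}(\xi,\epsilon_j)/\sigma^2=v$. In general, $v_S-v$ is a Lipschitz function of $W$ on the bounded matrices compatible with a given ordering, and it vanishes at $W^0$. Now use $|W-W^0|\le C\sqrt{g_S}$.

(c) Use least squares without intercept for $W_\pi$ and $v_S$. Gaussian regressions are unbiased, and inverse Wishart moments give the error bounds for $N\ge N_0$.

Evaluate the ratio in (4) at the sample second moment matrix. By Bartlett's decomposition in the order $(S,j,\text{rest})$, the result is

$$(1+g_S)\prod_{i=1}^d(\chi^2_{N-i+1}/N)^{a_i},$$

with independent chi-squared factors and fixed exponents $a_i$. The product is $1+O(N^{-1/2})$ in $L^{2q}$. Divide the ratio by the mean of this product and subtract one to get $\hat g_S$.

Finally, $f_S$ has degree at most $4d$. Let $\hat g_{S,\pi}$ be $f_S^{[4d]}$ evaluated at copies of $\hat W_\pi$ from $4d$ equal sub-blocks, enlarging $N_0$ if needed. By (6) and independence, its $L^4$ error is at most $C|\nabla f_S(W_\pi)|N^{-1/2}+C/N$. Here the gradient is taken within the linear space of matrices compatible with $\pi$. On that space $f_S\geq 0$, and its Hessian is bounded on bounded sets. For a small constant $c$,

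$$0\le f_S(W_\pi-c\nabla f_S)\le f_S(W_\pi)-c|\nabla f_S|^2/2.$$

Thus $|\nabla f_S(W_\pi)|^2\le Cg_{S,\pi}$, which finishes the proof. ∎

**Lemma 2.** *Suppose the model is in $\mathcal P(\lambda_0)$, $\lambda_0\le1$, and $N\lambda_0^4$ exceeds a large constant. Then $\hat I_S$, computed from $N$ contrasts, satisfies*

$$\|\hat I_S-I_S\|_2\le e^{-cN\lambda_0^4},\qquad |\mathbb E\hat I_S-I_S|\le e^{-cN\lambda_0^2}.$$

*Proof.* Write $g=g_S$ and $g_\pi=g_{S,\pi}$, so that $g=0$ or $g\ge\ell^2$. Until $\varepsilon$ is fixed in Step 3, constants do not depend on it, and it is taken small enough for each inequality.

*Step 1.* We show that

$$\|\hat J_\pi\|_2\le8/\ell^2\ \text{ always},\qquad |1-g_\pi\mathbb E\hat J_\pi|\le e^{-m}\ \text{ if }g_\pi\ge\ell^2. \tag{8}$$

By Lemma 1, each copy of $\hat g_{S,\pi}$ has $L^4$ error at most $C\varepsilon\ell\max(\sqrt{g_\pi},\ell)$.

Suppose $g_\pi\ge\ell^2/2$. Splitting on whether $\hat g_i'\ge g_\pi/2$ gives

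$$\|1-g_\pi H_i\|_2\le\frac{2\|\hat g_i'-g_\pi\|_2}{g_\pi}+\frac{4g_\pi}{\ell^2}\,\mathbb P(\hat g_i'<g_\pi/2)^{1/2}\le C\varepsilon,$$

because the probability is at most $C\varepsilon^4\ell^4/g_\pi^2$. Since $U_i=1-g_\pi H_i-(\hat g_i-g_\pi)H_i$, independence gives $\|U_i\|_2\le C\varepsilon\le1/2$. As $H_i\le4/\ell^2$, we obtain $\|\hat J_\pi\|_2\le8/\ell^2$.

Suppose $g_\pi<\ell^2/2$. Then $\|U_i\|_2\le4$ and $\mathbb P(E_\pi=1)\le2^m(C\varepsilon^4)^{m/2}$. Hence $\|\hat J_\pi\|_2\le(C\varepsilon)^m4^{m+1}/\ell^2\le8/\ell^2$.

If $g_\pi\ge\ell^2$, the same binomial bound applies to $\mathbb P(E_\pi=0)$. Since $\mathbb EU_1=1-g_\pi\mathbb EH_1$, summing the geometric series gives

$$g_\pi\mathbb E\hat J_\pi=\mathbb P(E_\pi=1)\{1-(\mathbb EU_1)^m\}.$$

This differs from one by at most $2(C\varepsilon)^m$, which proves (8).

*Step 2.* We show that

$$\|\hat I^0-I_S\|_2\le C\varepsilon,\qquad |\mathbb E\hat I^0-I_S|\le C\varepsilon e^{-m}. \tag{9}$$

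Each copy of $\hat g_S$ has $L^{2q}$ error at most $C\varepsilon\ell^2$. If $g=0$, the $q+1$ factors of $\hat I^0$ are independent, have mean exactly one, and are within $C\varepsilon$ of one in $L^2$. This gives (9).

If $g\ge\ell^2$, then (8) gives $\|1-\hat g^{(\pi)}\hat J_\pi\|_2\le Cg/\ell^2$ for every $\pi$. Markov's inequality gives $\mathbb P(E_0=1)\le(C\varepsilon\ell^2/g)^{2q}$, and $p_0\geq 1/2$. Therefore

$$\|\hat I^0\|_2\le2(C\varepsilon\ell^2/g)^q(Cg/\ell^2)^q\le C\varepsilon.$$

For a causal ordering $\pi$, we have $g_\pi=g$. By (8), the mean of the corresponding factor is at most $e^{-m}$ in absolute value. Bounding the means of the other factors by their $L^2$ norms proves the second part of (9).

*Step 3.* Fix $\varepsilon$ so that $C\varepsilon\le\delta=1/40$ in (9). One copy of $\hat I^0$ uses $(q+1)N_2+3qmN_1\le C\ell^{-4}$ contrasts. Hence $r\ge cN\ell^4$ and $mr\ge cN\ell^2$. If $I_S=0$, independence gives

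$$\|\hat I_S\|_2\le2^r\{\delta(1+\delta)\}^{r/2}\le e^{-r},\qquad |\mathbb E\hat I_S|\le2^r\{\delta e^{-m}(1+\delta)\}^{r/2}\le e^{-mr/2}.$$

If $I_S=1$, apply the same bounds to $1-\hat I_S$, which is the same polynomial in the $1-\hat I_i^0$ because $r$ is odd. ∎

We next describe how errors propagate over time. Let $\mathcal E_t$ and $\mathcal E_t'$ be the events that the sample second moment matrices of $Z_t$ and $X_t$, respectively, have smallest eigenvalue at least $1/(4K)$. Then $\mathcal E_t'\subset\mathcal E_t$. Truncating $X_t$ at $|X_t|^2\le2K^2$ lowers its second moment matrix by at most $1/(2K)$ in norm. Hoeffding's inequality, applied entrywise to the truncated matrix, gives

$$\mathbb P(\text{some }\mathcal E_t'\text{ fails})\le CTe^{-cn}. \tag{10}$$

Let $\tilde B_t$ equal $\hat B_t$ on $\mathcal E_t$ and $B_t$ otherwise. Let $\tilde\kappa_t$ equal $\hat\kappa_t$ on $\mathcal E_t'$ and $\kappa_t$ otherwise. Tildes on other quantities denote the result of inserting $(\tilde B_t,\tilde\kappa_t,\hat v_t)$ into (2) and (3). Write $\eta(v')$ for the result of inserting $(B_t,\kappa_t,v_t')$.

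**Lemma 3.** *There is a constant $c_3>0$ with the following properties.*

*(a) If $v_t'\in\mathbb C^d$ and $\beta=\max_t|v_t'-v_t|\le c_3$, then $|\eta(v')-\eta|\le CT\beta$.*

*(b) Let each $\hat v_t$ be a $\mathbb C^d$-valued function of the stage $t$ contrasts, with mean $\bar v_t$. Suppose $\max_t\|\hat v_t-v_t\|_2\le\tau$, where $n^{-1/2}\le\tau\le c_3$. Then*

$$\mathbb E\tilde\eta=\eta(\bar v),\qquad\|\tilde\eta-\eta(\bar v)\|_2\le C\tau\sqrt T,\qquad\|\tilde x_t-x_t\|_2+\|\tilde y_t-y_t\|_2\le C\tau.$$

*Proof.* (a) Replacing $v_t$ by $v_t'$ changes $P_tF_t$ by at most $C\beta$. Expand a product of $t-s$ perturbed factors and apply Assumption 3 to each run of unperturbed factors. Its norm is at most $K(\rho+CK\beta)^{t-s}$. Stability thus persists for small $c_3$, and the perturbed states $y_t'$ are bounded. The identity

$$y_t'-y_t=P_tF_t(y_{t-1}'-y_{t-1})+(P_t'-P_t)B_ty_{t-1}'^{\,+}$$

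then gives $|y_t'-y_t|\le C\beta$. Summing over $t$ proves (a).

(b) Let $\mathcal F_{t-1}$ be generated by all data through stage $t-1$. Condition on it and on the stage $t$ treatments. We use three facts.

- The matrix $\tilde B_t$ has mean $B_t$ and variance at most $C/n$.
- The contrasts are i.i.d. $N(0,\mathrm{Cov}(\xi_t))$ and are independent of $e_j^\top\tilde B_t$. Indeed, the two depend on orthogonal projections of the Gaussian mediator errors.
- Given also the stage $t$ mediators, $\tilde\kappa_t$ has mean $\kappa_t$ and variance at most $C/n$, while $\hat v_t$ and $e_j^\top\tilde B_t$ are fixed.

Let $\bar P_t$ and $\bar y_t$ correspond to $\bar v_t$. Since $\tilde P_t\tilde B_t=\tilde B_t-\tilde u_te_j^\top\tilde B_t$, these facts give

$$\mathbb E(\tilde P_t\tilde B_t\mid\mathcal F_{t-1})=\bar P_tB_t,\qquad\mathbb E\big(|\tilde P_t\tilde B_t-\bar P_tB_t|^2\mid\mathcal F_{t-1}\big)\le C\tau^2. \tag{11}$$

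Consequently,

$$\tilde y_t-\bar y_t=\bar P_tF_t(\tilde y_{t-1}-\bar y_{t-1})+\Delta_t,\qquad \Delta_t=(\tilde P_t\tilde B_t-\bar P_tB_t)\tilde y_{t-1}^+,$$

and the $\Delta_t$ are martingale differences. Put $V=\max_t\mathbb E|\tilde y_t-\bar y_t|^2$, which is finite by (11). Then $\mathbb E|\Delta_t|^2\le C\tau^2(1+V)$. Orthogonality and the stability shown in (a) give $V\le C\tau^2(1+V)$. Hence $V\le C\tau^2$ for small $c_3$.

The sum $\sum_t(\tilde y_t-\bar y_t)$ is a linear combination of the $\Delta_t$ with bounded deterministic coefficients. It therefore has mean zero and $L^2$ norm at most $C\tau\sqrt T$. The same argument applies to $\tilde x_t$. Finally, $|\bar y_t-y_t|\le C\tau$ by the proof of (a). ∎

### A.3. Proof of Theorem 1

*Mean squared error.* We have $\mathcal P(\lambda)\subset\mathcal P(\lambda_0)$, and

$$n\lambda_0^4\ge C_1^4\log n,\qquad n\ge n\lambda_0^2\ge C_1^2\log(nT).$$

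Take $C_1$ large. Lemma 2 and the independence of the factors of $\hat h_l$ give

$$\|\hat h_l-1\{S_l=S^*\}\|_2\le C/n,\qquad|\mathbb E\hat h_l-1\{S_l=S^*\}|\le C/(nT).$$

The two halves in (7) are independent, and $\hat v_{S^*}$ is unbiased for $v_t$. Hence

$$\big\|\hat v_t-\tfrac12(\hat v_{S^*}^{(1)}+\hat v_{S^*}^{(2)})\big\|_2\le C/n,\qquad|\mathbb E\hat v_t-v_t|\le C/(nT). \tag{12}$$

Lemma 3 with $\tau=Cn^{-1/2}$ gives $\mathbb E(\tilde\eta-\eta)^2\le CT/n$. The probability in (10) is at most $C/(nT)$. Outside that event, $\hat\eta$ is the truncation of $\tilde\eta$, and on it $|\hat\eta-\eta|\le CT$. This proves the risk bound. By Chebyshev's inequality, we also have $\mathbb P(\hat\eta\ne\tilde\eta)\le C/(nT)$.

*Expansion at one stage.* Write $O_2(1/n)$ for a term with $L^2$ norm at most $C/n$, and $\mathbb P_n$ for the average over subjects. Let $Q_t=\mathbb EZ_tZ_t^\top$ and $\hat Q_t=\mathbb P_nZ_tZ_t^\top$. Let $\epsilon_{tj}=e_j^\top\epsilon_{wt}$ and $\Sigma_t=\mathrm{Cov}(\xi_t)$. Let $\xi_t^\perp$ and $\omega_t^\perp$ be the population residuals of $\xi_t$ and $\omega_t$ on the coordinates of $\xi_t$ in $S_t^*\cup\{j\}$.

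First,

$$\tilde B_t-B_t=\mathbb P_n\omega_tZ_t^\top Q_t^{-1}+O_2(1/n).$$

Indeed, given the design, the second moment of the remainder on $\mathcal E_t$ is at most $Cn^{-1}|\hat Q_t^{-1}|\,|\hat Q_t-Q_t|^2$. Off $\mathcal E_t$ it is at most $Cn^{-1}|\hat Q_t|$. Both contributions have expectation $O(n^{-2})$, by Assumption 1 and $\mathbb P(\mathcal E_t^c)\le Ce^{-cn}$. The same argument gives

$$\tilde\kappa_t-\kappa_t=\mathbb P_n\Sigma_t^{-1}\xi_t\epsilon_{rt}+O_2(1/n).$$

The argument also applies to the two Gaussian regressions in (12), with inverse Wishart moments in place of $\mathcal E_t$. Let $\Xi^\perp$ and $\boldsymbol\epsilon$ stack $\xi_t^\perp$ and $\epsilon_{tj}$ over subjects. Then

$$\hat v_t-v_t=\frac{(\Xi^\perp)^\top O_tO_t^\top\boldsymbol\epsilon}{\nu\sigma_t^2}+O_2(1/n)=\mathbb P_n\xi_t^\perp\epsilon_{tj}/\sigma_t^2+O_2(1/n).$$

The last step holds because $I-O_tO_t^\top$ is a projection of rank at most $d+4$, and $\Xi^\perp$, $\boldsymbol\epsilon$ and $O_t$ are independent. Since $v_t^\top\Sigma_t^{-1}\xi_t=\epsilon_{tj}/\sigma_t^2$, we obtain

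$$\tilde u_t-u_t=\mathbb P_n\omega_t^\perp\epsilon_{tj}/\sigma_t^2+O_2(1/n),$$

$$\tilde P_t\tilde B_t-P_tB_t=P_t(\tilde B_t-B_t)-(\tilde u_t-u_t)e_j^\top B_t+O_2(1/n).$$

In both displays, the products of two estimation errors are $O_2(1/n)$ by the three facts in the proof of Lemma 3(b).

*Summation over stages.* Define bounded vectors by $a_T=b_T=e_{d+1}$ and

$$a_t=e_{d+1}+F_{t+1}^\top a_{t+1},\qquad b_t=e_{d+1}+(P_{t+1}F_{t+1})^\top b_{t+1}.$$

Solving the recursions for $\tilde x_t-x_t$ and $\tilde y_t-y_t$ gives the exact identity $\tilde\eta-\eta=\sum_tD_t$, where

$$D_t=a_t^\top(\tilde B_t-B_t)\tilde x_{t-1}^+-b_t^\top(\tilde P_t\tilde B_t-P_tB_t)\tilde y_{t-1}^+.$$

By Lemma 3 and the conditional variance bounds in its proof, replacing $(\tilde x_{t-1},\tilde y_{t-1})$ by $(x_{t-1},y_{t-1})$ changes $D_t$ by $O_2(1/n)$. Hence $D_t=\mathbb P_n\phi_t+O_2(1/n)$, where

$$
\begin{aligned}
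\phi_t={}&(a_t^\top\omega_t)Z_t^\top Q_t^{-1}x_{t-1}^+-(b_t^\top P_t\omega_t)Z_t^\top Q_t^{-1}y_{t-1}^+\\
&+(e_j^\top B_ty_{t-1}^+)(b_t^\top\omega_t^\perp)\epsilon_{tj}/\sigma_t^2,\qquad\qquad s_T^2=\frac1T\sum_{t=1}^T\mathbb E\phi_t^2.
\end{aligned}\tag{13}
$$

The $\phi_t$ are martingale differences with bounded fourth moments, since $\omega_t$ is independent of $Z_t$ and the past. In particular, $s_T^2\le C$. By (11) and (12), $\|\mathbb E(D_t\mid\mathcal F_{t-1})\|_2\le C/(nT)$. After subtracting these conditional means, the remainders $D_t-\mathbb P_n\phi_t$ are orthogonal. Therefore

$$\Big\|\sqrt{n/T}\,(\tilde\eta-\eta)-\sqrt n\,\mathbb P_n\Big(T^{-1/2}\sum_t\phi_t\Big)\Big\|_2\le Cn^{-1/2}.$$

The variable $T^{-1/2}\sum_t\phi_t$ has variance $s_T^2$, and its fourth moment is bounded by Burkholder's inequality. The Berry–Esseen theorem over subjects gives a normal approximation with error $C'n^{-1/2}$. The remainder exceeds $n^{-1/3}$ with probability at most $Cn^{-1/3}$. Together with $\mathbb P(\hat\eta\ne\tilde\eta)\le C/(nT)$, this proves the theorem. ∎

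### A.4. Proof of Theorem 2

Relabel so that $j=1$. Take Bernoulli$(1/2)$ treatments, standard normal errors and baseline values, $\delta_{1t}=e_1$ and $\kappa_t=e_2$. All other coefficients are zero, except that $W_t$ may have one edge of weight $w_t\in[-1,1]$. Its direction is either $1\to2$, written $+$, or $2\to1$, written $-$. Assumptions 1 to 3 hold, the stages are independent, and (3) gives

$$\eta=\sum_tw_t1\{\text{the direction at stage }t\text{ is }+\}.$$

At a given stage, put $S_{ab}=\sum_{i=1}^n\xi_{ia}\xi_{ib}$. The likelihood ratios against the law $\mathbb P_0$ with no edge are

$$L_w^+=\exp(wS_{12}-w^2S_{11}/2),\qquad L_w^-=\exp(wS_{12}-w^2S_{22}/2).$$

The Kullback–Leibler divergence between the two directions is $(w^2/2)\,\mathbb E_+(S_{22}-S_{11})=nw^4/2$.

*Random directions.* Set $w_t=w$ and draw the directions independently and uniformly. By the Bretagnolle–Huber inequality $\int\min(dP,dQ)\ge e^{-\mathrm{KL}(P,Q)}/2$, the Bayes error for each direction is at least $e^{-nw^4/2}/4$. The posterior factorizes over stages. Taking $w=\lambda$ proves both parts of (ii).

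If the posterior probability of $+$ is $p$, the posterior variance of that stage's effect is $w^2p(1-p)\ge w^2\min(p,1-p)/2$. Thus the Bayes risk for $\eta/T$ is at least $w^2e^{-nw^4/2}/(8T)$. Taking $w^4=\log n/(2n)$ gives

$$nT\,\mathcal R_{n,T}(\lambda)\ge cn^{1/4}\qquad\text{if }\lambda^4\le\log n/(2n). \tag{14}$$

*Moment matching.* In the rest of this proof, put

$$m=\lceil\log_2T\rceil,\qquad r=\frac12\sqrt{\frac m{e(n+2m)}},\qquad H=\frac mre^{2m\lambda/r},$$

and suppose $T\geq 2$ and $\lambda\le r/20$. Let $p$ be a polynomial of degree at most $m$ that is bounded by one on $\mathcal W=\{w:\lambda\le|w|\le r\}$. The square of its odd part is a polynomial of degree at most $m$ in $w^2$, bounded by one on $[\lambda^2,r^2]$. By the extremal growth property of Chebyshev polynomials, on $[0,\lambda^2]$ it is at most

$$\mathcal T_m\Big(\frac{r^2+\lambda^2}{r^2-\lambda^2}\Big)\le\Big(\frac{r+\lambda}{r-\lambda}\Big)^m\le e^{4m\lambda/r}.$$

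Bernstein's inequality for the odd part on $[-r,r]$ gives $|p'(0)|\le H$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\mu=\mu^+-\mu^-$ on $\mathcal W$, with total variation at most $H$, such that

$$\int w^l\,d\mu=1\{l=1\},\qquad l=0,\dots,m.$$

Define a prior $\Pi_1$ for one stage as follows. Put $\mu^+/(2H)$ on the weights with direction $+$, put $\mu^-/(2H)$ on those with direction $-$, and put the remaining mass on the empty graph. That mass is at least $1/2$. Define $\Pi_0$ by exchanging $\mu^+$ and $\mu^-$. The prior means of the stage effect differ by $\Delta=1/(2H)$.

Expand $L_w^\pm=\sum_lc_l^\pm w^l$. With $\mathrm{He}_l$ the Hermite polynomial,

$$c_l^+=S_{11}^{l/2}\,\mathrm{He}_l(S_{12}/\sqrt{S_{11}})/l!,$$

and similarly for $c_l^-$. Under $\mathbb P_0$, the variable $S_{12}/\sqrt{S_{11}}$ is standard normal and independent of $S_{11}\sim\chi_n^2$. Hence

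$$\mathbb E_0(c_l^\pm)^2=\frac{\mathbb E(\chi_n^2)^l}{l!}\le\Big\{\frac{e(n+2l)}l\Big\}^l\le(2r)^{-2l}\qquad(l\ge m).$$

Also $c_1^+=c_1^-$. The densities of the two mixtures with respect to $\mathbb P_0$ differ by $(2H)^{-1}\int(L_w^+-L_w^-)\,d\mu$. All terms of degree at most $m$ vanish from this integral, so the difference has $L^2(\mathbb P_0)$ norm at most $\sum_{l>m}2^{-l}\le1/T$. Both densities are at least $1/2$. Their chi-squared divergence is therefore at most $2/T^2$.

Use these priors independently over the stages. The resulting models lie in $\mathcal P(\lambda)$, and the chi-squared divergence between the two marginal laws of the data is at most $e^{2/T}-1$. By Le Cam's two-point argument, under one of the priors any estimator is at $L^2$ distance at least $c\Delta$ from the prior mean of $\eta/T$.

Under either prior, $\eta/T$ has standard deviation at most $r/\sqrt T$. This is $o(\Delta)$ as $T\to\infty$, because $\Delta\ge re^{-m/10}/(2m)\ge crT^{-1/6}/m$. The triangle inequality gives, for $T$ larger than an absolute constant,

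$$\mathcal R_{n,T}(\lambda)\ge c\Delta^2\ge\frac{c\,e^{-4m\lambda/r}}{m(n+m)}\qquad\text{if }\lambda\le r/20. \tag{15}$$

*Conclusion.* Suppose the first term of $\lambda^*$ is the larger one. For small $c_1$, (14) applies. In this case $\log T\le n$, so $nT\to\infty$ forces $n\to\infty$.

Otherwise $T>n$, so $T\to\infty$. Moreover, $\lambda\le2c_1\min\{(\log T/n)^{1/2},1\}\le r/20$ for small $c_1$. Then (15) gives $nT\,\mathcal R_{n,T}(\lambda)\ge cT^{2/3}/m^2\to\infty$. This proves (i). ∎

### A.5. Proof of Theorem 3

For large $C_2$, the stated range forces $n$ and $T$ to be large and $\log T\le n$. The lower bound is (15) with $\lambda=0$. We prove the upper bound in three parts.

*Bias of $V_t^1$.* For odd $k$, we have $|\mathcal T_k(\sin x)|=|\sin kx|$. Hence $\chi(0)=1$ and

$$0\le\chi(z)\le\min\{1,(D_0/(k^2z))^q\}\qquad(0<z\le D_0).$$

Markov's polynomial inequality gives $|J|\le Ck^2$ on $[0,D_0]$.

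In $G_l$, the factor of a causal ordering equals $\chi(g_{S_l})$. Each of the other $q-1$ factors is at most $C(1+k^2g_{S_l})$ in absolute value. Thus $|G_l|\le C/(1+k^2g_{S_l})$. Since $G_l=1$ for valid $S_l$, the weights in $\Psi$ sum to $1-\prod_l(1-G_l)=1$.

The degree of $\Psi$ is at most $Ck$, which is at most $N$ for small $c_2$. So $V_t^1$ is well defined and unbiased for $\Psi(\theta)$. Lemma 1(b) gives

$$|\mathbb EV_t^1-v_t|\le C\sum_l\frac{\sqrt{g_{S_l}}}{1+k^2g_{S_l}}\le\frac Ck. \tag{16}$$

*Size of $V_t^1$.* On the cube of radius one around $\theta$, every $f_S(W_\pi)$ lies in $[0,D_0]$. Hence $|\Psi|\le Ck^C$ there.

A polynomial $p$ of degree $D$ that is bounded by one on $[-1,1]$ satisfies Bernstein's bound

$$|p(z)|\le\big(|z|+\sqrt{1+|z|^2}\big)^D\le e^{D|z|}\qquad(z\in\mathbb C).$$

Cauchy's estimate at radius $i/D$ gives $|p^{(i)}(0)|\le(eD)^i$. Applying this one coordinate at a time, every partial derivative of $\Psi$ of order $i$ at $\theta$ is at most $Ck^C(Ck)^i$. The terms in (6) are orthogonal, and $\binom Ni^{-1}\le i!(e/N)^i$. Therefore

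$$\mathbb E|V_t^1|^2\le Ck^C\sum_{i=0}^N\frac{(Ck^2)^i}{(i!)^2\binom Ni}\le Ck^Ce^{Ck^2/N}.$$

For small $c_2$, this gives $\|V_t^1\|_2\le\Lambda:=n^CT^{1/24}$.

*Propagation.* Since $\min_Sg_S=0$, we have $g_{\hat S}\le2\max_S|\hat g_S-g_S|$. Lemma 1 then gives $\|V_t^0-v_t\|_2\le Cn^{-1/4}$.

For complex $s$, let $\bar v_t(s)=\mathbb E\hat v_t(s)$. Write $\eta(\bar v(s))=\sum_i\eta_is^i$. Let $\tilde\eta(s)=\sum_i\tilde\eta_is^i$ be the estimator of Lemma 3 built from $\hat v_t(s)$.

By (16), $|\bar v_t(s)-v_t|\le C(1+|s|)n^{-1/4}$. Lemma 3(a) thus gives $|\eta(\bar v(s))|\le CT$ for $|s|\le cn^{1/4}$. By Cauchy's estimate, $\sum_{i\ge4}|\eta_i|\le CT/n$. Lemma 3(a) and (16) also give $|\eta(\bar v(1))-\eta|\le CT/k$. Since $k\le n$,

$$\Big|\sum_{i=0}^3\eta_i-\eta\Big|\le CT/k.$$

On the circle $|s|=s_1:=n^{-1/4}/\Lambda$, we have $\|\hat v_t(s)-v_t\|_2\le Cn^{-1/4}$. Lemma 3(b) gives $\|\tilde\eta(s)-\eta(\bar v(s))\|_2\le C\sqrt T$ there. Cauchy's formula and Minkowski's inequality yield $\|\tilde\eta_i-\eta_i\|_2\le C\sqrt T\,s_1^{-i}$. Hence

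$$\frac1T\Big\|\sum_{i=0}^3\tilde\eta_i-\eta\Big\|_2\le\frac Ck+n^CT^{-3/8}\le\frac Ck,$$

where the last step uses $T\ge n^{C_2}$ with $C_2$ large.

Outside the event in (10), $\check\eta$ is the truncation of $\sum_{i\le3}\tilde\eta_i$. That event adds at most $CTe^{-cn}\le C/n^2$ to the risk, because $T\le e^{n/C_2}$. Since $k^2\asymp n\log T$, the theorem follows. ∎
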